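# Approximating metric facility location within $1.463\ldots-\Omega(n^{-4/13-\epsilon})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric uncapacitated facility location problem with unit or polynomially bounded demands. Let $\alpha=1.463\ldots$ solve $\alpha=1+2e^{-\alpha}$. Unless $\mathcal P=\mathcal{NP}$, no constant performance guarantee below $\alpha$ is possible, so the remaining question is how far below $\alpha$ one can go as a function of the instance size. The best published guarantee is $\alpha-\Omega(m^{-1/2})$ for $m$ facilities, which is $\alpha-\Omega(n^{-1/2})$ for instances with $n$ locations in all.

For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with guarantee $\alpha-\Omega(n^{-4/13-\epsilon})$. We also show that the integrality gap of the standard linear relaxation on $n$ locations is $\alpha-n^{-1/3+o(1)}$. Thus, for small $\epsilon$, our guarantee is better than any that can be proved against that relaxation. The algorithm applies a two-stage rounding procedure to fractional solutions drawn from a lifted linear program.

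## 1 Introduction

In the *metric uncapacitated facility location problem*, we are given $n$ locations in a metric space, each of which holds a client, a potential facility, or both. We must open some facilities so as to minimize their opening costs plus the demand-weighted distances from the clients to their nearest open facilities. We assume throughout that the demands are integers written in unary; this includes the usual case of unit demands. Our main result is, for every fixed $\epsilon>0$, a deterministic polynomial-time algorithm that finds a solution within a factor of $\alpha-\Omega(n^{-4/13-\epsilon})$ of the optimum, where $\alpha=1+2e^{-\alpha}=1.463\ldots$

Shmoys, Tardos, & Aardal [17] obtained the first constant guarantee for this problem, 3.16. It was lowered to $1+2/e$ by Chudak & Shmoys [7], to 1.61 by Jain, Mahdian, & Saberi [10], to 1.52 by Mahdian, Ye, & Zhang [13], to 1.5 by Byrka & Aardal [4], and to 1.488 by Li [12]. Guha & Khuller [8] showed that every constant below $\alpha$ is hard to achieve; see Vygen [18] for a proof that assumes only $\mathcal P\ne\mathcal{NP}$.

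The gap between these constants was closed in 2026. A manuscript of OpenAI [15] on the $k$-median problem, which builds on the iterative rounding of Byrka et al., implies a guarantee of $\alpha+\epsilon$; see [5]. The work closest to ours is that of Hajiaghayi, Mahdian, & Mirrokni [9]. They obtained $\alpha-\Omega(m^{-1/2})$, where $m$ is the number of facilities, and showed that this is the integrality gap of the standard relaxation as a function of $m$.

As a function of the number of locations, their guarantee is $\alpha-\Omega(n^{-1/2})$. We improve it in two steps. First, we round the standard relaxation within a factor of $\alpha-\Omega(|D|^{-1/3-\epsilon})$, where $D$ is the set of clients, however many facilities there are (Theorem 7). The exponent $1/3$ is best possible for this relaxation (Theorem 8). Second, we use a stronger relaxation to pass this barrier and reach the exponent $4/13$ (Theorem 11). The bound of [9] can still be the better one when $m$ is below roughly $n^{8/13}$, and one can of course run both algorithms. We do not know whether $4/13$ is optimal.

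We use the rounding theorem of [9] as a black box, followed by cost scaling and augmentation [6, 8, 13]. As in [9], the saving below $\alpha$ is made during augmentation. We augment in two stages: we open a random set of facilities, and then adjust the remaining opening probabilities by low-degree polynomials in the first outcome. If the facilities are cheap, then each serves few clients, and the adjustment gains from random fluctuations. This is in the spirit of the algorithm of Barak et al. [1] for constraint satisfaction problems of bounded degree. If the facilities are expensive and no adjustment gains enough, then conditioning a Sherali–Adams solution [16] makes it much more concentrated, and we show that this cannot happen twice in a row without yielding a gain. Arguments in which either rounding succeeds or conditioning makes progress were used by Bhaskara et al. [3] and by Barak, Raghavendra, & Steurer [2].

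## 2 The uncapacitated facility location problem

Let $F$ be the set of facility locations and $D$ the set of client locations. The distances $c_{ij}$ on $F\cup D$ are non-negative and symmetric, and obey the triangle inequality. Facility $i$ has opening cost $f_i\ge0$, and client $j$ has a positive integer demand $d_j$. All data are rational. The standard relaxation is

$$\min\Big\{\sum_i f_iy_i+\sum_{i,j}d_jc_{ij}x_{ij}\ :\ \sum_i x_{ij}=1\text{ for each }j\in D,\ \ 0\le x_{ij}\le y_i\le1\Big\}.$$

We write LP for its value and OPT for the integer optimum. For a vector $z$ and a set $A$, we write $z(A)=\sum_{i\in A}z_i$.

**Theorem 1 ([9, Theorem 4.1])** *For any non-negative opening costs, given a feasible rational fractional solution with facility cost $\Phi$ and assignment cost $C$, one can find in deterministic polynomial time an integer solution of total cost at most $\Phi+(1+2/e)C$.*

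This is stated in [9] for unit demands, with clients allowed to share a location. We apply it with $d_j$ copies of client $j$, and this is our only use of unary demands. By Theorem 1, we may assume that $\mathrm{LP}>0$.

Fix $\epsilon\in(0,1/10]$, and put $\eta=\alpha-1=2e^{-\alpha}<1/2$. In the proofs, $n$ is any integer that is at least $|D|$ and at least a large constant depending on $\epsilon$; in Section 5 we also require $n\ge|F|$. Hidden constants and the exponent of the running time may depend on $\epsilon$. We compute exponentials to polynomially many bits, and solve convex programs to within an additive $O(\mathrm{LP}/n)$. Every comparison below has room for these errors, and we suppress them.

We first express augmentation as a covering problem. Suppose that a non-empty set $S$ of facilities is already open. For a client $j$, let $0=r_0<\dots<r_l$ list zero and the distances from $j$ to the facilities, up to the distance $r_l$ from $j$ to $S$. For each $a<l$, create a *ball* $B=\{i\in F:c_{ij}\le r_a\}$ of weight $w_B=d_j(r_{a+1}-r_a)$. The balls of one client are nested, and balls of different clients are regarded as distinct. Their total weight $W$ is the assignment cost of $S$. The cost of $S\cup A$ is at most $f(S)+\operatorname{val}(A)$, where

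$$\operatorname{val}(A)=f(A)+\sum_{B:\,B\cap A=\emptyset}w_B .$$

For $z\ge0$, define the convex function

$$\Psi(z)=\sum_if_iz_i+\sum_Bw_Be^{-z(B)}.$$

**Lemma 2** *Given $z\ge0$, we can find in polynomial time a set $A$ with $\operatorname{val}(A)\le\Psi(z)$.*

**Proof:** Include each $i$ independently with probability $1-e^{-z_i}\le z_i$, and apply the method of conditional expectations. ■

Given numbers $\Phi$ and $C$, let $P$ be the polytope of points $(x,y)$, with a coordinate $x_B$ for each ball and $y_i$ for each facility, such that

$$0\le x_B\le1,\quad 0\le y_i\le1,\quad x_B\le y(B),\quad \sum_if_iy_i\le\Phi,\quad\sum_Bw_B(1-x_B)\le C.\tag{1}$$

For such a point and $t\ge0$, we have $e^{-ty(B)}\le 1-(1-e^{-t})x_B$. Hence

$$\Psi(ty)\le V_t:=t\Phi+e^{-t}W+(1-e^{-t})C.\tag{2}$$

We put $V=V_\eta$. The next lemma shows that any saving relative to $V$ is a saving relative to $\alpha$.

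**Lemma 3** *Let $n^{-1/2}\le\delta\le1/10$. Suppose that, whenever $W\le10\Phi$ and $P$ is non-empty, we can find in polynomial time a set $A$ with $\operatorname{val}(A)\le V-\delta\Phi$. Then we can find in polynomial time a solution of cost at most $(\alpha-\delta/6)\mathrm{LP}$. If we can find $A$ only when $P$ contains a 0-1 point, then the same holds with OPT in place of LP.*

**Proof:** Let $(x^*,y^*)$ be an optimal fractional solution in the first case, and an optimal integer solution in the second. Let $\Phi^*$ and $C^*$ be its facility and assignment costs, and let $Z=\Phi^*+C^*$.

For $t\in\{\eta,1\}$, solve the relaxation with the facility costs weighted by $e^t$ and the assignment costs weighted by $1+2/e$. Apply Theorem 1 to the result, with opening costs $e^tf_i$. We get a set $S$, of assignment cost $W$, such that

$$e^tf(S)+W\le e^t\Phi^*+(1+2/e)C^*.\tag{3}$$

Form the balls for $S$, and set $x_B=\min\{1,y^*(B)\}$. Client $j$ contributes $d_j\int_0^\infty(1-\sum_{i:c_{ij}\le r}x^*_{ij})\,dr$ to $C^*$, so $\sum_Bw_B(1-x_B)\le C^*$. Thus $(x,y^*)\in P$ whenever $\Phi\ge\Phi^*$ and $C\ge C^*$, and it is a 0-1 point if $y^*$ is integral. For $(\Phi,C)=(\Phi^*,C^*)$, (2) and (3) give

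$$f(S)+V_t\le(1+t)\Phi^*+(1+2e^{-1-t})C^*.\tag{4}$$

If $\Phi^*\le Z/5$, then the right side of (4) for $t=1$ is at most $1.42Z$. It then suffices to minimize $\Psi$ and apply Lemma 2.

Otherwise, take $t=\eta$. The right side of (4) is now $\alpha Z$, and (3) gives $W\le2Z\le10\Phi^*$. Try all multiples of $\mathrm{LP}/n$ up to $3\,\mathrm{LP}$ as values of $\Phi$ and $C$. One pair exceeds $(\Phi^*,C^*)$ by between $0$ and $Z/n$ in each coordinate, and yields a solution of cost at most $\alpha Z+O(Z/n)-\delta Z/5$. We run all of these alternatives and keep the cheapest solution found. ■

## 3 A two-stage rounding algorithm

From now on we consider a covering instance with $W\le10\Phi$ and $P\ne\emptyset$. Let $k$ be a parameter, which will be either $n^{1/3}$ or $n^{5/13}$, and set

$$\rho=n^{\epsilon/4},\qquad G=\rho^{-3}\,\Phi\sqrt{k/n},\qquad g=G/\rho,\qquad t_0=\lceil4/\epsilon\rceil .$$

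We say that we *succeed* if we find, in deterministic polynomial time, a set $A$ with $\operatorname{val}(A)\le V-g$. Note that $g=n^{-\epsilon}\Phi\sqrt{k/n}$. Minimizing $\Psi$ and applying Lemma 2 succeeds unless

$$\Psi(z)\ge V-2g\quad\text{for each }z\ge0,\tag{5}$$

and so we assume (5) for the covering instance in all that follows.

The following notation depends on a point $(x,y)\in P$. Let $s_B=y(B)-x_B\ge0$. Call a ball *live* if $y(B)\le2$, and *dead* otherwise. For vectors indexed by the live balls, we use the inner product

$$\langle a,a'\rangle=\sum_{B\text{ live}}\nu_B\,a(B)a'(B),\qquad\text{where }\nu_B=w_Be^{-\eta y(B)},$$

and its norm. Every sum involving $\nu_B$ is over live balls only. Let $v_i$ be the indicator vector of the live balls that contain $i$. Then

$$\sum_iy_i\|v_i\|^2=\sum_B\nu_By(B)\le20\Phi.\tag{6}$$

Call facility $i$ *light* if $\|v_i\|^2<f_i/2$.

**Lemma 4** *For any $(x,y)$ and $(x',y')$ in $P$:*

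1. *$\sum_if_iy_i\ge0.9\Phi$, and $\sum_Bw_B\big(x_B(1-x_B)+\min\{1,s_B\}\big)=O(g)$. In particular, the dead balls have weight $O(g)$, and $\sum_B\nu_Bs_B=O(g)$.*
2. *$\sum_Bw_B(x_B-x'_B)^2=O(g)$.*
3. *$\sum_{i\text{ light}}f_iy_i=O(g)$.*

**Proof:** By (1), (2), and (5),

$$2g\ge V-\Psi(\eta y)\ge\eta\Big(\Phi-\sum_if_iy_i\Big)+\sum_Bw_B\Big(\big[1-(1-e^{-\eta})x_B-e^{-\eta x_B}\big]+e^{-\eta x_B}(1-e^{-\eta s_B})\Big).$$

The term in square brackets is $\Omega(x_B(1-x_B))$ by strong convexity, and the term after it is $\Omega(\min\{1,s_B\})$. This proves the first part.

For the second, apply the first part to the midpoint $(\bar x,\bar y)$ of the two points. Both $\bar x_B$ and $1-\bar x_B$ are at least $|x_B-x'_B|/2$.

For the third, let $L$ be the set of light facilities, and halve the coordinates of $\eta y$ in $L$. Since $e^u-1\le3u/2$ on $[0,1/2]$, this changes $\Psi$ by at most

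$$-\frac\eta2\sum_{i\in L}f_iy_i+\frac{3\eta}4\sum_{i\in L}y_i\|v_i\|^2+O(g)\le-\frac\eta8\sum_{i\in L}f_iy_i+O(g),$$

where $O(g)$ accounts for the dead balls. By (2) and (5), the change is at least $-2g$. ■

We next describe how the second stage reacts to the first. A *rule of order $t$* for $(x,y)$ consists of a symmetric function $b_i:F^t\to\mathbb R$ for each $i\in F$. We require each $b_i^2$ to be bounded pointwise by a convex combination of functions of the form

$$(h_1,\dots,h_t)\mapsto\phi(h_1)\cdots\phi(h_t),\qquad\text{where }0\le\phi\le1\text{ and }\sum_hy_h\phi(h)\le2.\tag{7}$$

For $\tau=(h_1,\dots,h_t)$, let $y_\tau=y_{h_1}\cdots y_{h_t}$, and let $v_\tau$ be the indicator vector of the live balls that contain every entry of $\tau$. The *profit* of the rule is

$$J(b)=\sum_{\tau\in F^t}y_\tau\Big(\langle v_\tau,\zeta_\tau\rangle-\tfrac12\|\zeta_\tau\|^2\Big),\qquad\text{where }\zeta_\tau=\sum_iy_ib_i(\tau)v_i .$$

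**Lemma 5** *Given a point of $P$ and a rule for it of order $1\le t\le t_0$ and profit at least $G$, we succeed.*

**Proof:** We give a randomized algorithm, bound its cost by an explicit random variable, and then remove the randomness. Let $\theta=\rho^{-1/2}$, and fix an even integer $p\ge8/\epsilon$, so that $\theta^p\le1/n$.

For each $h\in F$, draw independent Poisson variables $N_h^+$ and $N_h^-$, each of mean $\eta y_h/2$. Create $N_h^+$ *tokens* with label $h$ and sign $+1$, and $N_h^-$ tokens with label $h$ and sign $-1$. The first stage opens $R=\{h:N_h^->0\}$. Let $\omega_B$ be 1 if $B\cap R=\emptyset$, and 0 otherwise. Writing $h(a)$ and $\chi(a)$ for the label and sign of token $a$, put

$$\psi_i=\theta\sum_{(a_1,\dots,a_t)}b_i\big(h(a_1),\dots,h(a_t)\big)\,\chi(a_1)\cdots\chi(a_t),$$

where the sum is over ordered tuples of distinct tokens. Let $\bar\psi_i$ be the point of $[-1,1]$ nearest to $\psi_i$, and set $z_i=\frac\eta2y_i(1+\bar\psi_i)$. The second stage applies Lemma 2 to $z$ and the balls missed by $R$. The union of the two sets has value at most

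$$f(R)+\sum_if_iz_i+\sum_Bw_B\omega_Be^{-z(B)}.\tag{8}$$

Let $\xi=\frac\eta2\sum_iy_i\psi_iv_i$, and define $\bar\xi$ in the same way from $\bar\psi$. For a live ball, $|\bar\xi(B)|\le\eta$, so $e^{-\bar\xi(B)}\le1-\bar\xi(B)+\bar\xi(B)^2$. Both $|\psi_i-\bar\psi_i|$ and its square are at most $\psi_i^p$. Using $\bar\xi^2\le2\xi^2+2(\xi-\bar\xi)^2$ and $y(B)\le2$, we obtain

$$\omega_Be^{-\bar\xi(B)}\le\omega_B(1-\xi(B))+2\xi(B)^2+\sum_{i\in B}y_i\psi_i^p .$$

Also, $w_Be^{-\eta y(B)/2}\le2\nu_B$ for a live ball. Hence (8) is at most

$$\begin{aligned}\Gamma={}&\sum_if_i\Big(N_i^-+\frac\eta2y_i(1+\psi_i)\Big)+\sum_{B\text{ dead}}w_B+\sum_{B\text{ live}}w_Be^{-\eta y(B)/2}\omega_B(1-\xi(B))\\&+4\|\xi\|^2+\sum_iy_i\big(f_i+2\|v_i\|^2\big)\psi_i^p .\end{aligned}$$

We now bound $E[\Gamma]$. Given the labels, the signs are independent and uniform, so $E[\psi_i]=0$. Moreover, $E[\omega_B]=e^{-\eta y(B)/2}$. By the multivariate Mecke formula [11, Chapter 4], the expectation of a sum over $t$ distinct tokens is obtained by adding $t$ tokens to the random configuration and summing over their labels and signs, with weight $\eta y_h/2$ for each added token of label $h$. In $E[\omega_B\psi_i]$, the two signs of an added token cancel if its label is outside $B$. If all $t$ labels are in $B$, then only the all-positive choice of signs contributes. Thus

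$$E[\omega_B\psi_i]=\theta(\eta/2)^te^{-\eta y(B)/2}\sum_{\tau\in B^t}y_\tau b_i(\tau).$$

Products of signs over different sets of tokens are orthogonal, so the same formula gives

$$E\|\xi\|^2=(\eta\theta/2)^2\,t!\,\eta^t\sum_\tau y_\tau\|\zeta_\tau\|^2 .$$

For the last term of $\Gamma$, recall that a polynomial of degree $t$ in independent uniform signs has $p$-norm at most $(p-1)^{t/2}$ times its 2-norm [14, Theorem 9.21]. By (7), the second moment of $\psi_i/\theta$ given the labels is at most $t!$ times a convex combination of variables $\big(\sum_a\phi(h(a))\big)^t$. Each fixed moment of these variables is $O(1)$, because

$$E\Big[\exp\sum_a\phi(h(a))\Big]=\exp\Big(\eta\sum_hy_h(e^{\phi(h)}-1)\Big)=O(1).$$

Hence $E[\psi_i^p]=O(\theta^p)$, and by (6) the last term of $\Gamma$ has expectation $O(\Phi/n)$. Altogether,

$$E[\Gamma]\le\Psi(\eta y)+O(g)-\theta(\eta/2)^{t+1}\sum_\tau y_\tau\Big(\langle v_\tau,\zeta_\tau\rangle-O(\theta)\|\zeta_\tau\|^2\Big).$$

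For large $n$, the sum is at least $J(b)\ge G$. Since $\theta G=\sqrt\rho\,g$, we conclude that $E[\Gamma]\le V-2g$.

To derandomize, first condition each Poisson variable to be at most $|F|+n$. This preserves independence, and since $\Gamma\ge0$, it increases $E[\Gamma]$ by a factor of at most $1+n^{-2}$. Each $\psi_i$ is a polynomial of degree at most $t$ in the counts $N_h^\pm$, and $\omega_B$ is a product of functions of single counts. So $\Gamma$ is a sum of polynomially many such products, and its conditional expectations can be computed in polynomial time. We fix the counts one at a time without increasing the conditional expectation. ■

Let $\mathcal R$ be the convex set of matrices $b$ such that

$$|b_i(h)|\le1\quad\text{for each }i,h,\qquad\sum_hy_hb_i(h)^2\le1\quad\text{for each }i .$$

These are rules of order one, and $J$ is concave on $\mathcal R$. Call $(x,y)$ *flat* if $J(b)\le2G$ for each $b\in\mathcal R$. If we are given a point of $P$ that is not flat, then convex programming and Lemma 5 let us succeed. By taking $b$ to be the identity matrix, we see that every flat point satisfies

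$$\sum_hy_h^2\|v_h\|^2\le4G.\tag{9}$$

## 4 Cheap facilities and the standard relaxation

Let $\sigma=\Phi/k$. Call facility $i$ *cheap* if $f_i\le\sigma$, and *expensive* otherwise. The next lemma exploits the fact that there are at most $n$ clients.

**Lemma 6** *Given $(x,y)\in P$ with $\sum_{i\text{ cheap}}f_iy_i\ge0.4\Phi$, we succeed.*

**Proof:** We may assume that the point is flat. We first discard some atypical facilities and balls, and then construct $t_0$ rules, one of which has large profit.

Let the *degree* of $i$ be the number of clients whose largest live ball contains $i$. Then $\sum_iy_i\deg(i)\le2n$. Put $\Delta=20n/k$. Let $I$ be the set of cheap facilities that are not light, have degree at most $\Delta$, and have $\|v_i\|^2\le200\sigma$. By the bound on the degrees and by (6), each of the last two conditions removes $y$-mass at most $k/10$, and hence cost at most $\Phi/10$. By Lemma 4, $\sum_{i\in I}f_iy_i\ge\Phi/10$, and so

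$$\sum_B\nu_B\,y(B\cap I)=\sum_{i\in I}y_i\|v_i\|^2\ge\Phi/20.\tag{10}$$

For each live ball $B$, let $m_B=\sum_{i\in B\cap I}y_iv_i$, and put

$$Q=\sum_B\nu_B\|m_B\|^2=\sum_{i,h\in I}y_iy_h\langle v_i,v_h\rangle^2 .$$

Consider the matrix with $b_i(h)=\langle v_i,v_h\rangle/(400\sigma)$ on $I\times I$, and zeros elsewhere. Its entries lie in $[0,1]$, and for $i\in I$ we have $\sum_hy_hb_i(h)\le2\|v_i\|^2/(400\sigma)\le1$; so it belongs to $\mathcal R$. By the Cauchy–Schwarz inequality,

$$\|\zeta_h\|^2\le2\sum_iy_ib_i(h)^2\|v_i\|^2\le400\sigma\sum_iy_ib_i(h)^2 .$$

Hence $J(b)\ge Q/(800\sigma)$, and flatness gives $Q\le1600\sigma G$.

Call a live ball *good* if $\|m_B\|^2\le\rho G/k$. The other live balls have total $\nu$-weight at most $1600\Phi/\rho$. So the good balls contribute at least $\Phi/40$ to (10). Since $\sum_B\nu_B\le10\Phi$, Jensen's inequality yields

$$\sum_{B\text{ good}}\nu_B\big(y(B\cap I)/2\big)^{t_0+1}=\Omega(\Phi).\tag{11}$$

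For each client $j$ that has a good ball, let $B_j$ be the largest one. For a tuple $\tau$, let $M(\tau)$ be the number of clients $j$ for which $B_j\cap I$ contains every entry of $\tau$. For $t=1,\dots,t_0$, define

$$b^{(t)}_i(\tau)=\Delta^{-1/2}\,\frac{M(\tau,i)}{M(\tau)},\qquad\tau\in F^t,$$

where $0/0=0$. Its square is at most $M(\tau,i)/\Delta$. As a function of $\tau$, $M(\tau,i)$ is a sum of at most $\Delta$ functions of the form (7). So $b^{(t)}$ is a rule.

If $M(\tau)>0$, then $\zeta_\tau$ is $\Delta^{-1/2}$ times an average of vectors $m_{B_j}$, and so $\|\zeta_\tau\|^2\le\rho G/n$. Otherwise, $\zeta_\tau=0$. The tuples with $M(\tau)>0$ have $\sum y_\tau\le2^tn$. Thus, for each $t$,

$$\sum_{\tau\in F^t}y_\tau\|\zeta_\tau\|^2\le2^t\rho G.\tag{12}$$

Now fix a good ball $B$, and any $h_1,\dots,h_{t_0+1}\in B\cap I$. Because the balls of a client are nested, $M(h_1,\dots,h_{t_0+1})\ge1$; on the other hand, $M(h_1)\le n$. So one of the $t_0$ ratios $M(h_1,\dots,h_{t+1})/M(h_1,\dots,h_t)$ is at least $n^{-1/t_0}\ge1/\rho$. Average this over independent choices of the $h_l$ from $B\cap I$, with probabilities proportional to $y$. Since $y(B\cap I)^{t+1}\ge(y(B\cap I)/2)^{t_0+1}$, we obtain

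$$\begin{aligned}\sum_{t=1}^{t_0}\sum_{\tau\in F^t}y_\tau\langle v_\tau,\zeta_\tau\rangle&=\Delta^{-1/2}\sum_B\nu_B\sum_{t=1}^{t_0}\ \sum_{(\tau,i)\in B^{t+1}}y_\tau y_i\frac{M(\tau,i)}{M(\tau)}\\&\ge\frac{\Delta^{-1/2}}{\rho}\sum_{B\text{ good}}\nu_B\big(y(B\cap I)/2\big)^{t_0+1}.\end{aligned}$$

By (11), this is $\Omega(\rho^{-1}\Phi\sqrt{k/n})=\Omega(\rho^2G)$. By (12), some $b^{(t)}$ therefore has profit $\Omega(\rho^2G)-O(\rho G)\ge G$, and Lemma 5 applies. ■

Now take $k=n^{1/3}$, and let $(x,y)$ be any point of $P$. Suppose that Lemma 6 does not apply. By Lemma 4, the set $I$ of expensive facilities that are not light then has $\sum_{i\in I}f_iy_i\ge0.4\Phi$; moreover, $y(I)\le k$. Let $m_I=\sum_{i\in I}y_iv_i$. By the Cauchy–Schwarz inequality,

$$\|m_I\|^2\ge\frac1{10\Phi}\Big(\sum_{i\in I}y_i\|v_i\|^2\Big)^2=\Omega(\Phi).$$

The matrix that equals $1/k$ on $I\times I$ and zero elsewhere lies in $\mathcal R$. Its profit is

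$$\Big(\frac1k-\frac{y(I)}{2k^2}\Big)\|m_I\|^2=\Omega(\Phi/k)=\Omega(\rho^3G).$$

So the point is not flat, and we succeed in either case. Here $g=n^{-1/3-\epsilon}\Phi$, and we have not yet required that $n\ge|F|$. Lemma 3 gives the following theorem.

**Theorem 7** *For each fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for the metric uncapacitated facility location problem with unary demands that finds a solution of cost at most $\big(\alpha-\Omega(|D|^{-1/3-\epsilon})\big)\mathrm{LP}$.*

A random version of the covering instances of Guha & Khuller [8] shows that this is nearly the best bound relative to LP.

**Theorem 8** *The integrality gap of the standard relaxation on metric instances with at most $n$ locations is $\alpha-n^{-1/3+o(1)}$.*

**Proof:** The upper bound follows from Theorem 7. For the lower bound, take $N=\lfloor n/2\rfloor$ facilities and $N$ clients of unit demand. Put $k=\lceil N^{1/3}\rceil$ and $\kappa=\sqrt{k\ln N/N}$. Join each client to each facility independently with probability $1/k$. Joined pairs are at distance 1, other client-facility pairs are at distance 3, and distinct points of the same kind are at distance 2. This is a metric. Each facility costs $\eta N/k$.

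With positive probability, two events both hold:

- Each client has at least $(1-O(\kappa))N/k$ neighbors. This follows from the Chernoff bound.
- Each set of $uk$ facilities, where $u\le5$, leaves at least $(e^{-u}-O(\kappa))N$ clients without a neighbor in the set. This follows from Hoeffding's inequality and a union bound over $N^{O(k)}$ sets, since $1/k=O(\kappa)$.

By the first event, we may set each $y_i=(1+O(\kappa))k/N$, so $\mathrm{LP}\le(\alpha+O(\kappa))N$. By the second, opening $uk$ facilities costs at least $(\eta u+1+2e^{-u}-O(\kappa))N$ when $u\le5$. The function $\eta u+1+2e^{-u}$ has minimum value $\alpha^2$, attained at $u=\alpha$. Opening more than $5k$ facilities costs at least $(5\eta+1)N>\alpha^2N$. Hence $\mathrm{OPT}/\mathrm{LP}\ge\alpha-O(n^{-1/3}\sqrt{\log n})$. ■

## 5 Expensive facilities and a lifted relaxation

In this section, $k=n^{5/13}$ and $n\ge|F|$, and we assume that $P$ contains a 0-1 point. That point uses no facility of cost more than $\Phi$, and we delete all such facilities before carrying out the steps of Section 3.

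Let $X_B$ and $Y_i$ be formal variables, and let $S_B=\sum_{i\in B}Y_i-X_B$. Let $\mathcal L$ consist of the constant 1 and the affine forms whose non-negativity defines $P$ in (1); these include each $Y_i$, $1-Y_i$, and $S_B$. In the manner of Sherali & Adams [16], we find a linear functional $\tilde E$ on the polynomials of degree at most 3 such that

$$\tilde E[1]=1,\qquad\tilde E[\ell_1\ell_2\ell_3]\ge0,\qquad\tilde E[\ell_1(Y_i^2-Y_i)]=0,\qquad\text{for each }\ell_1,\ell_2,\ell_3\in\mathcal L,\ i\in F.\tag{13}$$

This is a linear program of polynomial size, and evaluation at a 0-1 point of $P$ is a feasible solution. For each $\ell_1,\ell_2\in\mathcal L$ with $\tilde E[\ell_1\ell_2]>0$, the *candidate*

$$\tilde E[\ell_1\ell_2\cdot(X,Y)]\,/\,\tilde E[\ell_1\ell_2]$$

is a point of $P$. The algorithm tries each candidate: it maximizes $J$ over $\mathcal R$ for use in Lemma 5, and it applies Lemma 6 where that is possible. We will show that one of these attempts succeeds.

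We begin with a consequence of flatness. It states that the overlaps $\langle v_i,v_h\rangle$ change little, on average, if each $v_h$ is replaced by a suitable short vector.

**Lemma 9** *Let $(x,y)$ be flat. There are vectors $u_h$, $h\in F$, such that, with $r_h=v_h-u_h$ and $\pi_h(B)=v_h(B)+|u_h(B)|$:*

1. *$\sum_hy_h\|u_h\|^2\le4G$;*
2. *$\sum_{i,h}y_iy_h\,|b_i(h)\langle v_i,r_h\rangle|\le2G$, for each $b\in\mathcal R$;*
3. *$\max_h\pi_h(B)\le3$ and $\sum_hy_h\pi_h(B)^2\le16$, for each live ball $B$.*

**Proof:** Let $b^*$ maximize $J$ over $\mathcal R$, and set $u_h=\sum_iy_ib^*_i(h)v_i$. For each $b\in\mathcal R$, with its associated vectors $\zeta_h$, first-order optimality gives

$$\sum_hy_h\langle r_h,\zeta_h\rangle\le\sum_hy_h\langle r_h,u_h\rangle=J(b^*)-\frac12\sum_hy_h\|u_h\|^2 .$$

Taking $b=0$ proves the first claim. The second follows because $\mathcal R$ is closed under changing the signs of entries. Finally, $u_h(B)=\sum_{i\in B}y_ib_i^*(h)$, and $y(B)\le2$. By the triangle inequality, $|u_h(B)|\le2$ and $\sum_hy_hu_h(B)^2\le4$. Since $\sum_hy_hv_h(B)^2\le2$, the third claim follows. ■

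A *pair functional* is a linear functional $\hat E$ on the polynomials of degree at most 2 such that $\hat E[1]=1$, $\hat E[\ell\ell']\ge0$ for each $\ell,\ell'\in\mathcal L$, and $\hat E[Y_i^2]=\hat E[Y_i]$ for each $i$. Its *mean* $(x,y)=\hat E[(X,Y)]$ lies in $P$. So does its conditional mean $(x^\ell,y^\ell)=\hat E[\ell\cdot(X,Y)]/\hat E[\ell]$, for each $\ell\in\mathcal L$ with $\hat E[\ell]>0$. When $\ell=Y_i$, we write $(x^i,y^i)$. If $\hat E[\ell]=0$, then $\hat E[\ell Y_h]=0$ for each $h$, and we omit such $\ell$ from the sums below. By (13), the functional $q\mapsto\tilde E[\ell q]/\tilde E[\ell]$ is a pair functional whenever $\tilde E[\ell]>0$.

The next lemma is the main step. It shows that, at a flat point, some conditioning greatly increases $y$ on a large part of a prescribed set.

**Lemma 10** *Suppose that the mean $(x,y)$ of a pair functional $\hat E$ is flat. Let $U$ be a set of facilities that are not light, with $f_h\ge1$ and $y_h>0$ for each $h\in U$. Put $a=y(U)$ and $\Lambda=a/(\rho G)$, and suppose that $\Lambda\ge\max\{1,\sqrt a\}$. Then there exist $\ell\in\mathcal L$ with $\hat E[\ell]>0$, a number $\beta\in[1,\Lambda]$, and a set $U'\subseteq U$ such that*

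$$y_h^\ell\ge\beta y_h\quad\text{for each }h\in U',\qquad\text{and}\qquad y^\ell(U')\ge\frac{a\Lambda^2}{\beta\Phi}.$$

**Proof:** Suppose that the conclusion fails. We first deduce that no conditioning changes $y$ greatly on $U$. We then derive incompatible upper and lower bounds on

$$\Sigma=\sum_{h\in U}\sum_{i\in F}\hat E[Y_iY_h]\,\langle v_i,r_h\rangle,$$

where we use the notation of Lemma 9.

Let $\mu=a\Lambda/\Phi$. Since $a\le\sum_if_iy_i\le\Phi$, we have $\mu\le\Lambda\le n$. For each $\ell$, let $\lambda^\ell_h=y^\ell_h/y_h$ and $H_\ell=\{h\in U:\lambda_h^\ell\ge\Lambda\}$. Taking $\beta=\Lambda$ shows that $y^\ell(H_\ell)\le\mu$. For each power of two $\beta\in[1,\Lambda]$, the facilities with $\beta\le\lambda^\ell_h<2\beta$ contribute at most $2\beta\cdot\mu\Lambda/\beta\le2\Lambda^2$ to $\sum_{h\in U}y_h(\lambda^\ell_h)^2$. Those with $\lambda^\ell_h<1$ contribute at most $a\le\Lambda^2$. So there is a number $\bar\Lambda$, with $\Lambda\le\bar\Lambda=O(\Lambda\sqrt{\log n})$, such that for each $\ell$,

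$$y^\ell(H_\ell)\le\mu\qquad\text{and}\qquad\sum_{h\in U\setminus H_\ell}y_h(\lambda_h^\ell)^2\le\bar\Lambda^2.\tag{14}$$

Both $G$ and $G\sqrt a$ are at most $G\bar\Lambda=O(a\sqrt{\log n}/\rho)=o(a)$.

By (14), Lemma 9(3), and the Cauchy–Schwarz inequality, $\sum_{h\in U}y_h^\ell\pi_h(B)\le3\mu+4\bar\Lambda$ for each $\ell$ and each live ball $B$. Taking $\ell=S_B$ and using Lemma 4(1), we get

$$\mathcal E:=\sum_B\nu_B\sum_{h\in U}\hat E[S_BY_h]\,\pi_h(B)\le7\bar\Lambda\sum_B\nu_Bs_B=o(a).\tag{15}$$

*Upper bound.* We have $\Sigma=\sum_B\nu_B\sum_{h\in U}\hat E\big[Y_h\sum_{i\in B}Y_i\big]\,r_h(B)$. Substitute

$$\sum_{i\in B}Y_i=S_B+(X_B-x_B)-s_B+y(B),$$

and consider the four terms in turn.

The term $S_B$ contributes at most $\mathcal E$.

The term $X_B-x_B$ contributes $\sum_{h\in U}y_h\langle x^h-x,\,v_h-u_h\rangle$. Since $x^h_B\le1$, the part involving $v_h$ is at most

$$\sum_B\nu_B(1-x_B)y(B)\le\sum_B\nu_B\big(x_B(1-x_B)+s_B\big)=O(g).$$

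Lemma 4(2) gives $\|x^h-x\|=O(\sqrt g)$, and Lemma 9(1) gives $\sum_{h\in U}y_h\|u_h\|\le2\sqrt{aG}$. So the part involving $u_h$ is $O(G\sqrt a)$.

The term $-s_B$ contributes at most $\sum_B\nu_Bs_B\sum_{h\in U}y_h\pi_h(B)=O(g\sqrt a)$, by Lemma 9(3).

The term $y(B)$ contributes $\sum_i\sum_{h\in U}y_iy_h\langle v_i,r_h\rangle$. The matrix that equals $1/\Lambda$ on $F\times U$ and zero elsewhere lies in $\mathcal R$, so this is at most $2G\Lambda$ by Lemma 9(2).

Hence $\Sigma\le o(a)$.

*Lower bound.* We divide the pairs $(i,h)$ into three groups, writing $H_i$ for $H_{Y_i}$. Since $\hat E[Y_h^2]=y_h$, and $\|v_h\|^2\ge1/2$ for $h\in U$, the pairs with $i=h$ contribute

$$\sum_{h\in U}y_h\langle v_h,v_h-u_h\rangle\ge\frac12\sum_{h\in U}y_h\big(\|v_h\|^2-\|u_h\|^2\big)\ge\frac a4-2G .$$

Next consider the pairs with $i\ne h$ and $h\notin H_i$. We have $\hat E[Y_iY_h]=y_iy_h\lambda^i_h$. By (14), the matrix that equals $\lambda_h^i/\bar\Lambda$ on these pairs and zero elsewhere lies in $\mathcal R$. By Lemma 9(2), they contribute at least $-2G\bar\Lambda$.

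For the remaining pairs, we use $\langle v_i,r_h\rangle\ge-\langle v_i,|u_h|\rangle$, where the absolute value is taken in each coordinate. These pairs therefore contribute at least $-\sum_{h\in U}y_h\langle q_h,|u_h|\rangle$, where

$$q_h=\sum_{i:\,h\in H_i}y_i^hv_i .$$

Now $q_h(B)\le y^h(B)\le1+\hat E[S_BY_h]/y_h$, and so

$$q_h(B)\le\min\{1,q_h(B)\}+\hat E[S_BY_h]/y_h .$$

Since $\min\{1,q\}^2\le q$ for $q\ge0$, the definition of $\mathcal E$ and the Cauchy–Schwarz inequality give

$$\sum_{h\in U}y_h\langle q_h,|u_h|\rangle\le\mathcal E+\sqrt{4G}\,\Big(\sum_{h\in U}y_h\sum_B\nu_Bq_h(B)\Big)^{1/2}.$$

Because $y_hy^h_i=y_iy^i_h$, the last double sum equals $\sum_iy_i\|v_i\|^2\,y^i(H_i)$. By (6) and (14), this is at most $20\Phi\mu$. Finally, $\sqrt{G\Phi\mu}=a/\sqrt\rho=o(a)$.

Hence $\Sigma\ge a/4-o(a)$, which contradicts the upper bound. ■

We now apply Lemma 10 twice. Suppose that the algorithm does not succeed. Then every candidate is flat, and Lemma 6 does not apply to the candidate $(x,y)=\tilde E[(X,Y)]$. By Lemma 4, the expensive facilities contribute at least $\Phi/2$ to $\sum_if_iy_i$.

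Their costs lie in $(\Phi/k,\Phi]$. So one of $O(\log n)$ classes, within each of which the costs differ by at most a factor of 2, contributes $\Omega(\Phi/\log n)$. Scale all costs and weights, together with $\Phi$, $C$, $G$, and $g$, so that the costs in this class lie in $[1,2]$. Then

$$\Phi\le n^{5/13},\qquad G=\rho^{-3}n^{-4/13}\Phi\le\rho^{-3}n^{1/13}.\tag{16}$$

At any point of $P$, the light facilities of this class have mass $O(g)$, by Lemma 4(3).

Remove from the class the light facilities, and also those with $y_h<\Phi/(\rho n)$. The latter have total mass at most $\Phi/\rho$, since $|F|\le n$. The remaining set $U_0$ has mass $a_0=\Omega(\Phi/\log n)\ge\Phi/\rho$. Hence

$$\Lambda_0=\frac{a_0}{\rho G}\ge\rho n^{4/13}\ge\max\{1,\sqrt{a_0}\}.$$

Lemma 10 yields a form $\ell_1$, a candidate $(x',y')$, a number $\beta_1\le\Lambda_0$, and a subset of $U_0$ on which $y'_h\ge\beta_1y_h$. The $y'$-mass of this subset is at least

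$$\frac{a_0\Lambda_0^2}{\beta_1\Phi}\ge\max\Big\{n^{4/13},\ \frac{\rho n^{8/13}}{\beta_1}\Big\}.$$

Remove the facilities that are light for $(x',y')$. By (16), this loses at most half of the mass. We are left with a set $U_1$ whose mass $a_1=y'(U_1)$ satisfies

$$a_1\ge\tfrac12n^{4/13},\qquad\beta_1a_1\ge\tfrac12\rho n^{8/13}.\tag{17}$$

By (16) and (17), $\Lambda_1=a_1/(\rho G)\ge a_1n^{-1/13}\ge\sqrt{a_1}\ge1$. So Lemma 10 applies to $U_1$ and the pair functional $q\mapsto\tilde E[\ell_1q]/\tilde E[\ell_1]$. It yields a candidate $(x'',y'')$, a number $\beta_2\le\Lambda_1$, and a subset of $U_1$ on which $y''_h\ge\beta_2y'_h$. The $y''$-mass of this subset is at least

$$\frac{a_1^3}{\beta_2\rho^2G^2\Phi}\ge\frac{a_1^2}{\rho G\Phi}\ge\tfrac14n^{2/13}.$$

Once more, at most half of this mass is light for $(x'',y'')$. Each facility $h$ in the rest has $y''_h\ge\beta_1\beta_2\Phi/(\rho n)$, and has $\|v_h\|^2\ge1/2$ in the norm of $(x'',y'')$. In that norm, (17) and (16) give

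$$\sum_h(y''_h)^2\|v_h\|^2=\Omega\Big(\frac{\beta_1a_1^3}{\rho^3nG^2}\Big)=\Omega\Big(\frac{n^{3/13}}{\rho^2G^2}\Big)=\Omega(\rho^7G).$$

But $(x'',y'')$ is flat, and so this contradicts (9).

Thus the algorithm succeeds, with $g=n^{-4/13-\epsilon}\Phi$. By the second case of Lemma 3, we have proved our main result.

**Theorem 11** *For each fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for the metric uncapacitated facility location problem with unary demands that, on instances with $n$ locations, finds a solution of cost at most $\big(\alpha-\Omega(n^{-4/13-\epsilon})\big)\mathrm{OPT}$.*
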